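# Uncertainty Compounds: Adaptive Lower Bounds for Nested Mixtures of Unknown Coins

Claude

*Autonomous unpublished manuscript*

## Abstract

Take coins whose biases are at least $\Delta$ away from $\frac12$, then populations of such coins whose positive fraction is at least $\Delta$ away from $\frac12$, then populations of such populations, and so on for $d$ levels. The task is to find the majority type at the top. If every gap is exactly $\Delta$, this takes $\Theta((2\Delta)^{-2d})$ flips. For a single population, Lee and Valiant showed that allowing larger, unknown gaps costs at most a constant factor.

We show that such a factor must be paid again at every level. For $\Delta$ bounded away from $\frac12$, the fully-adaptive sample complexity with unknown gaps is $(2\Delta)^{-2d}e^{\Theta(d)}$. Thus, for every fixed $\Delta<\frac12$, making some items *less* noisy makes the problem polynomially harder. For small $\Delta$, the factor per level lies between $1.2$ and $2.4$. As a consequence, the exact and threshold versions of gap majority have polynomially different randomized query complexities under recursive composition. The main tool is a level-by-level analysis of adaptive algorithms that loses no constant factor.

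## 1 Introduction

Lee and Valiant [12] study a population of coins whose unknown biases avoid the interval $(\frac12-\Delta,\frac12+\Delta)$. They estimate the fraction of positive coins using, up to a constant, no more flips than are needed when every bias is exactly $\frac12\pm\Delta$. The obstacle they call "uncertainty about uncertainty" costs majority voting a logarithmic factor, and their algorithm reduces this overhead to a constant. We ask whether the remaining overhead can be removed or amortized. To find out, we compose their problem with itself, as happens when records are grouped into tables, tables into databases, and each group is judged by the majority of its members.

Write $\theta=2\Delta$. An *item of height $0$* is a label in $\{\pm1\}$. An *item of height $k\ge1$* is a finitely supported distribution over items of height $k-1$ whose mean label $x$ satisfies $|x|\ge\theta$. We call $x$ the item's *margin* and $\operatorname{sign}(x)$ its *label*. Items of height 1 are coins, and items of height 2 are populations of the kind considered in [12].

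An algorithm starts with access to one item of height $d$, the root, and must output its label. It may draw a fresh independent child from any item it has obtained, in a fully-adaptive order. A draw from a coin is a *flip*: it costs one sample, and its result is observed. All other draws are free and reveal nothing.

Let $N_\ge$ be the least worst-case expected number of flips that achieves failure probability $\delta$. Let $N_=$ be the same quantity under the promise that every margin is exactly $\pm\theta$. Throughout, $\delta\le\frac1{10}$ and logarithms are natural.

### 1.1 Our Approaches and Results

We begin with the two obvious algorithms.

**Example 1.** Follow a fresh path from the root down to one flip. If all margins are $\pm\theta$, the result has correlation $\theta^d$ with the root's label, so $N_==O(\theta^{-2d}\log\frac1\delta)$. With unknown margins, this correlation can have the wrong sign. If a population of margin $\theta$ has positive coins of margin $\theta$ and negative coins of margin $-1$, then the mean flip is negative whenever $\theta<\sqrt2-1$. Recursive majority avoids this problem, but for small $\theta$ it uses on the order of $\theta^{-2}\log\frac1\theta$ children per item.

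#### 1.1.1 Algorithmic Construction

Iterating the unbiased Refined Sampling estimator of [12, Algorithm 3] removes the logarithm and uses $(C/\theta^2)^d$ flips for some constant $C$. Section 2 gives a simpler unbiased estimator for which $C$ is small.

**Theorem 1.** *For all $\Delta$, $N_\ge=O\big((30/\theta^2)^d\log\frac1\delta\big)$. For all sufficiently small $\Delta$, $N_\ge=O\big((2.4/\theta^2)^d\log\frac1\delta\big)$.*

#### 1.1.2 Lower Bounds and Discussion

One might hope to correct for unknown margins only once every many levels, and so approach the rate $\theta^{-2d}$. Our main result rules this out at every noise level.

**Theorem 2.** *For every $\Delta_1<\frac12$ there is $c>0$ such that, for all $\Delta\le\Delta_1$ and $d\ge1$,*
$$N_\ge\ \ge\ c\,(1+c)^d\,\theta^{-2d}\log\tfrac1\delta,\qquad\text{whereas}\qquad N_==\Theta\big(\theta^{-2d}\log\tfrac1\delta\big).$$
*The implied constants depend only on $\Delta_1$.*

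For fixed $\Delta$ and $\delta$, this says that $N_\ge\ge N_=^{\,1+\Omega(1)}$ as $d$ grows. The constant $c$ from the proof is tiny, so we also give a second construction with an explicit constant.

**Theorem 3.** *For all sufficiently small $\Delta$ and all $d\ge1$, $N_\ge=\Omega\big((1.2/\theta^2)^d\log\frac1\delta\big)$.*

Both bounds hold even if the algorithm is told that the root is one of two specified items.

| Promise | Upper bound | Lower bound |
|---|---|---|
| Margins exactly $\pm\theta$ | $\theta^{-2d}$ | $\theta^{-2d}$ |
| Unknown margins | $(30/\theta^2)^d$ | $((1+c)/\theta^2)^d$ |
| Unknown margins, small $\Delta$ | $(2.4/\theta^2)^d$ | $(1.2/\theta^2)^d$ |

*Table 1: Sample complexity for $\Delta\le\Delta_1$, omitting a factor $\Theta(\log\frac1\delta)$.*

A natural plan is to prove a gap for one level and then apply a decomposition lemma $d$ times. However, the KL decomposition of [12, Section 5.1] and the composition theorem of [2] each lose a constant factor per application. That loss is as large as the effect we want to measure.

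**Our approach.** In our instances, a child that disagrees with its parent tends to have a larger margin than one that agrees. The signal carried by a fresh path then decays faster than $\theta^d$. The algorithm can counter this by studying an item long enough to learn about the size of its margin. While doing so, it also becomes confident about the item's label, and further flips below that item then have less effect on its parent. We show that this loss outweighs the gain for every adaptive strategy.

We do not determine the exact factor per level. Our constant $c$ also tends to zero quickly as $\Delta_1\to\frac12$, and we leave open whether the exponent of the polynomial gap stays bounded away from 1 in that limit.

#### 1.1.3 A Consequence for Decision Trees

Let $g_\ge$ be the majority function restricted to strings in $\{\pm1\}^M$ whose mean has absolute value at least $\theta$. Let $g_=$ be its restriction to strings of mean exactly $\pm\theta$. Write $\mathsf R$ for bounded-error randomized query complexity and $g^{\circ d}$ for $d$-fold composition.

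**Corollary 4.** *Fix a sufficiently small rational $\theta$, and then a sufficiently large $M$ with $M(1+\theta)/2$ an integer. As $d\to\infty$,*
$$\mathsf R(g_=^{\circ d})=O(\theta^{-2d}),\qquad \mathsf R(g_\ge^{\circ d})=\Omega\big((1.2/\theta^2)^d\big).$$

### 1.2 Related Work

Other work on the fraction of means above a threshold [5, 8, 13] concerns a single population. It does not address how the cost grows under nesting.

With exact margins, our model is the broadcast process on a tree of infinite degree. On a $b$-ary tree with all leaves visible, the root can be reconstructed exactly when $b\theta^2>1$ [7, 11]. For general channels, the second eigenvalue governs reconstruction from very noisy leaves [10]. Borgs, Chayes, Mossel and Roch [4] use higher-order slack in the symmetric channel to show that the eigenvalue bound remains tight under small perturbations. Section 4 follows the same broad plan, with the added difficulty that the algorithm builds the tree adaptively.

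The closest result in spirit is due to Moitra, Perry and Wein [15]. They show that a seemingly helpful adversary, who cuts edges between disagreeing nodes, shifts the reconstruction threshold. Their bound concerns a given tree of finite average degree. In our model reconstruction is always possible, and the question is how many leaves must be read.

In query complexity, composition with gap majority is studied up to constant factors in [2, 3]. Growth rates under recursive composition depend on those constants, and the rate is unknown even for majority on three bits [1, 14].

## 2 The Agreeing-Pair Algorithm

We first give an unbiased estimator of a coin's label. It chooses output coefficients for a fixed stopping rule, in the tradition of [9] and of the Triangular Walk of [12].

> **Algorithm 1: Agreeing pair**
>
> **Given:** a coin with values in $\{\pm1\}$.
> 1. Flip the coin in pairs until the two flips of a pair agree. Let $k$ be the number of earlier pairs.
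> 2. Return the common value times $\binom{2k}{k}2^{-k}$.

**Lemma 5.** *Let $V=1.196$. On a coin of mean $x$ with $|x|\ge0.76$, Algorithm 1 uses $4/(1+x^2)$ flips in expectation. Its output $X$ satisfies $\mathbb EX=\operatorname{sign}(x)$, $\mathbb EX^2\le V$ and $\mathbb E|X|^{2.2}\le34$.*

*Proof.* A pair disagrees with probability $q=(1-x^2)/2\le0.2112$, so the expected number of flips is $2/(1-q)$. The probabilities of the two agreeing pairs differ by $x$. Hence
$$\mathbb EX=x\sum_k\binom{2k}{k}(q/2)^k=\frac{x}{\sqrt{1-2q}}=\operatorname{sign}(x).$$
The coefficients $\binom{2k}{k}2^{-k}$ are nondecreasing, so absolute moments are largest at $q=0.2112$. There, Gauss's formula for the arithmetic-geometric mean gives
$$\mathbb EX^2=(1-q)\sum_k\binom{2k}{k}^2(q/4)^k=\frac{1-q}{\operatorname{AGM}(1,\sqrt{1-4q})}\le\frac{0.7888}{0.66}<V.$$
The $k$th coefficient is at most $2^k$, so $\mathbb E|X|^{2.2}\le\sum_k(2^{2.2}q)^k\le34$. ∎

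As in [12], we apply the estimator to a virtual coin.

> **Algorithm 2: Recursive estimate**
>
> On an item of height 0, return its label. Otherwise, run Algorithm 1 on a virtual coin. Each virtual flip runs Algorithm 2 on fresh children and combines the outputs by one of the following rules.
>
> * **General rule.** Take the sign of the sum of $\lceil9V/\theta^2\rceil$ outputs, breaking ties as $+1$.
> * **Rule for small $\theta$.** Clip each output to $[-B,B]$, where $B=\theta^{-0.9}$. Add outputs until the sum has absolute value at least $H=V/\theta$, and take its sign.

*Proof of Theorem 1.* We show by induction on height that the output has the item's label as its mean and obeys the moment bounds of Lemma 5. This is clear at height 0. For the inductive step, assume by symmetry that the item is positive. The outputs on its children are then i.i.d. with mean at least $\theta$. It suffices to show that the virtual coin has mean $x\ge0.76$, and to count the recursive calls.

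Under the general rule, Chebyshev's inequality gives $x\ge7/9$. The expected number of calls is at most $2.54\lceil9V/\theta^2\rceil\le30/\theta^2$.

Under the second rule, let $Z$ be a clipped output. As $\theta\to0$, we have $\mathbb EZ\ge\theta-34B^{-1.2}=(1-o(1))\theta$ and $B=o(H)$. For a suitable $\lambda=(2-o(1))\theta/V$,
$$\mathbb Ee^{-\lambda Z}\le1-\lambda\,\mathbb EZ+\tfrac12\lambda^2Ve^{\lambda B}\le1.$$
Optional stopping gives $\frac{1-x}2e^{\lambda H}+\frac{1+x}2e^{-\lambda(H+B)}\le1$. Therefore $x\ge\tanh(1)-o(1)\ge0.76$. By Wald's identity, one virtual flip makes at most $(Hx+B)/\mathbb EZ=(1+o(1))xV/\theta^2$ calls in expectation. The expected total is at most
$$(1+o(1))\frac{4x}{1+x^2}\cdot\frac V{\theta^2}\le\frac{2V+o(1)}{\theta^2}\le\frac{2.4}{\theta^2}.$$

By Wald's identity again, these bounds multiply across levels. At the root, output the majority of $O(\log\frac1\delta)$ virtual flips. ∎

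## 3 Characterizing the Hard Instances

Both lower bounds use instances in which everything learned below a node reaches its parent as a single number.

**Definition 6.** Let $U$ be a finite symmetric set of nonzero reals, called *states*. Let $\pi$ be a symmetric distribution on $U$, and let $h:U\to\mathbb R$ be odd, with $|u\,h(u')|<1$ for all $u,u'\in U$. A node in state $u$ has label $\operatorname{sign}(u)$. Each of its children independently has state $u'$ with probability
$$\pi(u')\big(1+u\,h(u')\big).$$

A node in state $u$ has margin $\kappa u$, where $\kappa=\mathbb E_\pi[h\cdot\operatorname{sign}]$. The construction therefore defines valid items whenever $\kappa\min_{u\in U}|u|\ge\theta$.

Imagine that the whole tree, with infinitely many children per node, is sampled in advance, and that the algorithm reads its leaves. Let $L_v(u)$ be the likelihood of the values read so far below $v$, given that $v$ has state $u$. The *message* of $v$ is
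$$m_v=\frac{\mathbb E_\pi[hL_v]}{\mathbb E_\pi[L_v]}.$$
Unexplored nodes have message $0$, and leaves that have been read have message $\pm\kappa$. Up to a factor independent of $u$, which we drop,
$$L_v(u)=\prod_{j\text{ child of }v}(1+um_j).\tag{1}$$

Let $P_u$ be the law of the transcript when the root has state $u$, and let $n$ be the number of flips. The next lemma lets us assume from now on that algorithms are deterministic and that $n$ is bounded.

**Lemma 7.** *Suppose that $D_{\rm KL}(P_u\|P_{-u})\le I\cdot\mathbb E_u[n]$ for every deterministic algorithm with bounded $n$. Then every algorithm that distinguishes these two roots with failure probability $\delta$ has $\mathbb E_u[n]\ge I^{-1}\log\frac1{4\delta}$.*

*Proof.* Including the random seed in the transcript extends the hypothesis to randomized algorithms. Truncate the given algorithm, and let $E$ be the event that it has answered $\operatorname{sign}(u)$. Apply the inequality $P(\bar E)+Q(E)\ge\frac12e^{-D_{\rm KL}(P\|Q)}$ [16, Chapter 2.4], and let the truncation point tend to infinity. ∎

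The following observation uses the device from [12] of changing the law of just one child.

**Lemma 8.** *Let $j$ be a child of $v$. Conditioned on $v$ having state $u$, the process $m_j/(1+um_j)$ is a martingale with respect to the transcript, starting at $0$.*

*Proof.* Suppose that the state of $j$ alone were drawn from $\pi$ instead of $\pi(1+uh)$. By (1), the likelihood ratio of the transcript would be $1/(1+um_j)$. This ratio is therefore a martingale, and it equals $1-u\cdot m_j/(1+um_j)$. ∎

## 4 Fully-Adaptive Lower Bounds

In this section we prove Theorem 2. Let $\bar\alpha=\frac12+\Delta_1$, $c_1=(1-\bar\alpha)^2/8$ and $c_2=c_1^2/2$. The letter $C$ denotes constants that depend only on $\Delta_1$.

For a parameter $0\le w\le c_1/100$, set
$$\alpha=\frac{\theta}{1-2w}\le\bar\alpha,\qquad\beta=\frac{2\alpha}{1+\alpha}\in(\alpha,1).$$
We use Definition 6 with $U=\{\pm\alpha,\pm\beta\}$ and
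$$\pi(\pm\alpha)=\tfrac{1-w}2,\qquad\pi(\pm\beta)=\tfrac w2,\qquad h(\pm\alpha)=\pm1,\qquad h(\pm\beta)=\mp1.$$
Thus a $w$ fraction of children have the larger margin and lean against their parent. Since $\kappa=1-2w$, the items are valid.

For a node $v$ with children $j$, define
$$y=\tfrac12\log\frac{L_v(\alpha)}{L_v(-\alpha)}=\sum_j\operatorname{artanh}(\alpha m_j),\qquad z=\operatorname{artanh}(\alpha m_v),$$
$$t=\tfrac12\log\frac{L_v(\alpha)L_v(-\alpha)}{L_v(\beta)L_v(-\beta)}=\tfrac12\sum_j\log\frac{1-\alpha^2m_j^2}{1-\beta^2m_j^2}\ \ge0.$$
Here $y$ is the evidence about the label of $v$, and $z$ is the term that $v$ contributes to its parent's $y$. The quantity $t$ measures how thoroughly $v$ has been explored. We use the bounded versions
$$\bar y=\min(|y|,1),\qquad\zeta=1-e^{-t}.$$

### 4.1 The Effect of One Flip

A flip below $v$ changes the message of just one child $j$. Hold the other messages fixed and let $m_j$ range over $[-1,1]$. Since $y$ is strictly increasing in $m_j$, we may regard every other quantity as a function of $y$. Primes denote derivatives along this curve.

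**Lemma 9.** *Along any such curve, $|\zeta'|,|\zeta''|\le C$, $|z'|\le\alpha$, and*
$$(z')^2\le\theta^2\big(1-c_2w+5w\zeta-c_2\bar y^2\big).\tag{2}$$
*Moreover, let $D$ be the change in $y$ caused by the next flip. Conditioned on the transcript so far and on the state of $v$,*
$$|\mathbb ED|\le C\,\mathbb ED^2.\tag{3}$$

The calculation is in Appendix A. By (2), evidence passes through $v$ at a rate strictly below $\theta$, unless $v$ is well explored and still undecided. The next subsection shows that an algorithm cannot concentrate its effort on such nodes.

### 4.2 Bounding the Effort Spent on Undecided Nodes

**Lemma 10.** *For every $\varepsilon>0$ there are $K,\iota>0$, depending only on $\varepsilon$ and $\Delta_1$, with the following property. If every flip changes the value $y$ of a node $v$ by at most $\iota$, then*
$$\mathbb E\sum\zeta D^2\le\mathbb E\sum(\varepsilon+K\bar y^2)D^2.$$
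*The sums range over flips below $v$, with $\zeta$ and $\bar y$ evaluated just before each flip.*

*Proof.* We use a potential function, in the style of Burkholder [6]. Let $\Phi=\zeta^3g(y)$, where $g(y)=e^{-Ay^2}$ and $A$ will be chosen below. Write $C_A$ for constants that may also depend on $A$.

We have $|g'|\le C_A\bar y$ and $g''\le-2A+C_A\bar y$. With Lemma 9, these give
$$|\Phi'|\le C\zeta+C_A\bar y,\qquad\Phi''\le C\zeta-2A\zeta^3+C_A\bar y.$$
The bound on $\Phi''$ changes by at most $C_A\iota$ over the course of one flip. By Taylor's theorem and (3), the conditional expected change in $\Phi$ is at most
$$\big(C\zeta-A\zeta^3+C_A\bar y+C_A\iota\big)\,\mathbb ED^2.$$
Choose $A$ so that $(C+1)\zeta-A\zeta^3\le\varepsilon/3$ for all $\zeta\ge0$. Then choose $\iota$ with $C_A\iota\le\varepsilon/3$, and $K$ with $C_A\bar y\le\varepsilon/3+K\bar y^2$ for all $\bar y$. The expected change is now at most $(\varepsilon+K\bar y^2-\zeta)\,\mathbb ED^2$. Since $\Phi$ starts at zero and is never negative, summing over flips proves the lemma. ∎

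The constant $K$ does not depend on $w$. Taking $w$ small therefore lets the last term of (2) absorb the term $5w\zeta$.

*Proof of Theorem 2.* Let the root have state $\alpha$. Every flip has exactly one ancestor at each height $k$. Let $D_k$ be the change it causes in that ancestor's $y$, and define
$$\mathcal E_k=\mathbb E\sum_{\text{flips}}D_k^2.$$
At height 1, $|D_1|=\operatorname{artanh}\theta$, so $\mathcal E_1\le C\theta^2\,\mathbb E[n]$. Since $D_{k+1}$ is the change in $z$ at height $k$, Lemma 9 gives $|D_{k+1}|\le\alpha|D_k|$. At the root, (3) gives
$$D_{\rm KL}(P_\alpha\|P_{-\alpha})=2\,\mathbb E[y]\le C\mathcal E_d.\tag{4}$$

First take $w=0$. All margins are then $\pm\theta$, and $\mathcal E_d\le C\theta^{2d}\,\mathbb E[n]$. Lemma 7 and Example 1 yield the claim about $N_=$.

For $N_\ge$, apply Lemma 10 with $\varepsilon=c_2/10$, and fix $w=\min\{c_1/100,\ c_2/(5K)\}$. The right side of (2) is $C\theta^2$-Lipschitz along the curve. By the mean value theorem,
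$$D_{k+1}^2\le\theta^2\big(1-c_2w+5w\zeta-c_2\bar y^2+C|D_k|\big)D_k^2,$$
where $\zeta$ and $\bar y$ are the values at the height-$k$ ancestor before the flip.

We have $|D_k|\le\bar\alpha^{k-1}\operatorname{artanh}(2\Delta_1)$. Hence there is $k_0$, depending only on $\Delta_1$, such that $|D_k|\le\iota$ and $C|D_k|\le c_2w/4$ for all $k\ge k_0$. For such $k$, sum the last display over flips and apply Lemma 10 to every node of height $k$. The terms in $\bar y^2$ have total coefficient $5wK-c_2\le0$, so
$$\mathcal E_{k+1}\le\theta^2\big(1-c_2w+\tfrac12c_2w+\tfrac14c_2w\big)\mathcal E_k=\theta^2\big(1-\tfrac14c_2w\big)\mathcal E_k.$$
For the constantly many $k<k_0$, use $\mathcal E_{k+1}\le\alpha^2\mathcal E_k\le2\theta^2\mathcal E_k$. Altogether,
$$\mathcal E_d\le C\theta^{2d}\big(1-\tfrac14c_2w\big)^d\,\mathbb E[n].$$
The theorem follows from (4) and Lemma 7. ∎

## 5 An Explicit Lower Bound for Small $\Delta$

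In this section, $o(1)$ denotes a quantity that tends to zero with $\theta$, uniformly over heights, algorithms and transcripts. Set
$$\gamma=\tfrac1{11},\qquad\eta=\sqrt\theta,\qquad a=\frac{\theta}{1-\eta}.$$
We use Definition 6 with $\pi$ uniform on four states, indexed by $\sigma,\xi\in\{\pm1\}$:
$$u=\sigma a(1+\eta\xi),\qquad h(u)=\sigma\Big(1-\frac{\gamma\xi}{\eta}\Big).$$
Here $\kappa=1$ and $|u|\ge\theta$. Also $|u\,h(u')|=o(1)$, so the items are valid and $|um_j|=o(1)$ for every message.

Consider a root of height $k$ whose state is drawn from $\pi$, and let $m$ be its final message. Let $I_k$ be the least number such that $\mathbb E[m^2]\le I_k\,\mathbb E[n]$ for every algorithm. Then $I_0=1$.

**Proposition 11.** $I_{k+1}\le\big(\frac{100}{121}+o(1)\big)\theta^2I_k$.

The proof uses the following inequality, which is verified in Appendix A.

**Lemma 12.** *For real $Y$ and $T$, let $\mu=\tanh Y$ and $r=1-\mu^2$. Then*
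$$\mu^2-2\gamma rT\ \le\ \big(e^{T/2}\sqrt r-1\big)+(1+4\gamma)\big(Y\mu-\tfrac T2\big)+\big(\tfrac12-4\gamma\big)Y\mu.$$

*Proof of Proposition 11.* Fix an algorithm on a root of height $k+1$. Let $S=a^2\sum_jm_j^2$, where the $m_j$ are the final messages of the root's children.

**Reduction to the children.** Condition on the root's state $u$ and on all subtrees except that of child $j$. What remains is an algorithm on $j$, and the law of the state of $j$ is within a factor $1+o(1)$ of $\pi$. Applying the definition of $I_k$ and summing over $j$ gives
$$\mathbb E_u[S]\le(1+o(1))\,\theta^2I_k\,\mathbb E_u[n].\tag{5}$$
It remains to show that $\mathbb E[m^2]\le((1-\gamma)^2+o(1))\,\mathbb E[S]$.

**Divergences.** Let $P_0$ be the law of the transcript when the root's children have states drawn from $\pi$. By (1), $dP_u/dP_0=L(u)$. For $u\in U$ and $u'\in U\cup\{0\}$,
$$D_{\rm KL}(P_u\|P_{u'})=-\sum_j\mathbb E_u\log(1+x_j),\qquad x_j=\frac{(u'-u)m_j}{1+um_j}.$$
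Each $x_j$ is $o(1)$ and has mean zero by Lemma 8. Hence
$$D_{\rm KL}(P_u\|P_{u'})\le(1+o(1))\frac{(u-u')^2}{2a^2}\,\mathbb E_u[S].\tag{6}$$

Let $P_\pm$ be the law of the transcript given that the root has $\sigma=\pm1$, and let $P=\frac12(P_++P_-)$. Define $Y$ and $T$ by $dP_\pm/dP_0=e^{\pm Y-T/2}$. Then $\mu=\tanh Y$ is the posterior mean of $\sigma$. With $r=1-\mu^2$, the variable $W=e^{T/2}\sqrt r$ equals $dP_0/dP$, so $\mathbb EW=1$. Convexity of KL divergence and (6) give
$$\mathbb E[Y\mu]=\tfrac14\sum_{\sigma}D_{\rm KL}(P_\sigma\|P_{-\sigma})\le(1+o(1))\,\mathbb E[S],\tag{7}$$
$$\mathbb E[Y\mu-\tfrac T2]=\tfrac12\sum_{\sigma}D_{\rm KL}(P_\sigma\|P_0)\le(\tfrac12+o(1))\,\mathbb E[S].\tag{8}$$
Taking expectations in Lemma 12, we obtain
$$\mathbb E[\mu^2-2\gamma rT]\le(1-2\gamma+o(1))\,\mathbb E[S].\tag{9}$$

**The root's message.** Define
$$R_\sigma=\eta^{-1}\,\mathbb E[\xi\mid\sigma,\text{transcript}],\qquad Q=-\tfrac12(R_++R_-).$$
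The message $m$ is the posterior mean of $h$, and hence of $X=\sigma(1-\gamma R_\sigma)$. Since $\mathbb ER_\sigma=0$, we have $\mathbb EX^2=1+\gamma^2\,\mathbb ER_\sigma^2$. Given the transcript, $X$ has variance $r(1+\gamma Q)^2\ge r+2\gamma rQ$. Therefore
$$\mathbb E[m^2]\le\mathbb E[\mu^2-2\gamma rQ]+\gamma^2\,\mathbb ER_\sigma^2.\tag{10}$$

For the last term, fix $\sigma$ and write $\nu=\eta R_\sigma$. As in (7), $\mathbb E[\nu\operatorname{artanh}\nu\mid\sigma]$ is a quarter of the sum of the two KL divergences between the states $\sigma a(1\pm\eta)$. Since $\nu^2\le\nu\operatorname{artanh}\nu$, inequality (6) gives $\mathbb ER_\sigma^2\le(1+o(1))\,\mathbb E[S]$.

Finally, Lemma 14 in Appendix A shows that, for every transcript,
$$r(T-Q)\le o(1)\cdot(S+W-1-\log W).$$
By convexity and (8), $\mathbb E[W-1-\log W]=D_{\rm KL}(P\|P_0)\le\mathbb E[S]$. So we may replace $Q$ by $T$ in (10) at a cost of $o(1)\,\mathbb E[S]$. Together with (9), this gives $\mathbb E[m^2]\le(1-2\gamma+\gamma^2+o(1))\,\mathbb E[S]$, as required. ∎

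*Proof of Theorem 3.* For small $\theta$, Proposition 11 gives $I_k\le(\theta^2/1.205)^k$. By (5) and (6), a root of height $d$ satisfies
$$D_{\rm KL}(P_u\|P_{-u})\le3\theta^2I_{d-1}\,\mathbb E_u[n]\le4\,(\theta^2/1.205)^d\,\mathbb E_u[n].\tag{11}$$
Now apply Lemma 7. ∎

### 5.1 From Populations to Fixed Fan-In

In the *noisy oracle* model, an algorithm may choose $b\in[0,1]$ and pay $b^2$ for an independent bit that has correlation $b$ with a chosen input bit. Let $\mathsf{noisyR}(f)$ be the least worst-case expected cost of computing $f$ with error $\frac13$.

**Fact 13** (Ben-David and Blais [2]). *For all partial Boolean functions $f$ and $g$, $\mathsf R(f\circ g)=\Omega(\mathsf{noisyR}(f)\,\mathsf R(g))$, with a universal constant.*

We apply this fact only once every many levels, so its constant is harmless.

*Proof of Corollary 4.* The bound for $g_=$ is Example 1.

For $g_\ge$, first note that (11) remains true for noisy reads, with $n$ denoting total cost. Its proof used only the factorization (1) and the bound $I_0\le1$. The factorization is unchanged. A noisy read of a leaf with message $m$ increases $\mathbb E[m^2]$ by $b^2(1-m^2)^2/(1-b^2m^2)\le b^2$, so $I_0\le1$ still holds.

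Use the instance of this section with $1.001\theta$ in place of $\theta$. Sample a tree of height $d_0$ with $M$ children per node, and let $f=g_\ge^{\circ d_0}$. By Hoeffding's inequality and a union bound, with probability tending to 1 as $M\to\infty$, the leaves form a valid input to $f$ whose value is the root's label.

Take a noisy algorithm for $f$ with worst-case expected cost $q$, and abort it before its cost exceeds $10q$. For large $M$, it errs with probability below $0.45$ on each of the two roots. Pinsker's inequality and (11) then give
$$q=\Omega\Big(\big(1.205/(1.001\theta)^2\big)^{d_0}\Big)=\Omega\big(1.002^{d_0}(1.2/\theta^2)^{d_0}\big).$$
Choose $d_0$ so that $1.002^{d_0}$ absorbs both this constant and the one in Fact 13, and then take $M$ large. We obtain $\mathsf R(g_\ge^{\circ(d+d_0)})\ge(1.2/\theta^2)^{d_0}\,\mathsf R(g_\ge^{\circ d})$ for every $d$, and the corollary follows by induction. ∎

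## A Remaining Proofs and Calculations

*Proof of Lemma 9.* Write $m=m_j$, $p=\alpha m$ and $b=\beta/\alpha\in[1,2]$. Then $p'=1-p^2$ and
$$t'=\frac{(b^2-1)p}{1-b^2p^2}.$$
Since $|bp|\le\beta$ is bounded away from 1, both $t'$ and $t''$ are bounded. As $t\ge0$, so are $\zeta'$ and $\zeta''$.

If $v$ has state $u$, then $F=p/(1+(u/\alpha)p)$ is a martingale by Lemma 8. We have $F'=(1-p^2)/(1+um)^2\ge1/C$ and $|F''|\le C$. Taylor's theorem now gives (3).

To bound $z'$, let $\ell=\operatorname{artanh}m_v$ and
$$\omega_\pm=\frac{wL_v(\mp\beta)}{(1-w)L_v(\pm\alpha)+wL_v(\mp\beta)}.$$
Then
$$\ell=\tfrac12\log\frac{(1-w)L_v(\alpha)+wL_v(-\beta)}{(1-w)L_v(-\alpha)+wL_v(\beta)}=y+\tfrac12\log\frac{1-\omega_-}{1-\omega_+}.\tag{12}$$
Differentiating the middle expression using (1) gives
$$\ell'=1-\omega_+\rho_+-\omega_-\rho_-,\qquad\rho_\pm=\frac{\alpha+\beta}{2\alpha}\cdot\frac{1\mp\alpha m}{1\mp\beta m}.$$
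Each $\rho_\pm$ is monotone in $m$, with extreme values $1+\frac{(1-\alpha)^2}{2(1+3\alpha)}$ and $\frac{3+\alpha}2$. Thus $\rho_\pm\in[1+c_1,\,2-c_1]$.

The two odds $\omega_\pm/(1-\omega_\pm)$ have product $q^2$, where $q=\frac w{1-w}e^{-t}<1$. Their sum $s$ is at least $2q$. Consequently
$$\omega:=\omega_++\omega_-=1-\frac{1-q^2}{1+s+q^2}\in\Big[\frac{2q}{1+q},\,1\Big]\subseteq[2we^{-t},\,1].$$
It follows that $|\ell'|\le1-\min\{(1+c_1)\omega,\ c_1\}$. Now let
$$G:=\frac{|z'|}{\alpha}=\frac{1-m_v^2}{1-\alpha^2m_v^2}\,|\ell'|\le(1-8c_1m_v^2)\,|\ell'|.$$
In particular, $G\le1$ and
$$G\le1-2(1+c_1)we^{-t}.\tag{13}$$

We also claim that
$$G\le1-c_1\bar y^2.\tag{14}$$
If $|\ell|\ge\bar y/2$, then $m_v^2\ge\tanh^2(\bar y/2)\ge\bar y^2/5$, which suffices. Otherwise, (12) forces $\max\omega_\pm\ge1-e^{-\bar y}\ge\bar y/2$, and so $|\ell'|\le1-c_1\bar y^2$.

Write $G^2=G^{2-c_1}G^{c_1}$, and apply (13) to the first factor and (14) to the second. Since $\alpha^2\le\theta^2e^{(4+c_1/4)w}$ and $c_1\le\frac18$, we get
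$$(z')^2\le\theta^2e^x,\qquad x=-c_1w+5w\zeta-c_1^2\bar y^2.$$
Finally, $e^x\le1+x+x^2$ and $x^2\le50w^2+2c_1^4\bar y^2\le\frac12c_1w+\frac12c_1^2\bar y^2$. This proves (2). ∎

*Proof of Lemma 12.* Let $s=\mu^2$ and $J=1+4\gamma s$. The right side minus the left side equals
$$\big(e^{T/2}\sqrt r-\tfrac12JT\big)-1+\tfrac32Y\mu-s.$$
The minimum of the bracket over $T$ is $J-J\log J+\frac J2\log(1-s)$. Also $J-J\log J\ge1-\frac12(J-1)^2$. Expanding $Y\mu$ and $\log(1-s)$ as power series, the difference is at least
$$-s-8\gamma^2s^2+\frac32\sum_{k\ge1}\frac{s^k}{2k-1}-(1+4\gamma s)\sum_{k\ge1}\frac{s^k}{2k}.$$
The coefficient of $s$ is zero. The coefficient of $s^2$ is $\frac14-2\gamma-8\gamma^2=\frac1{484}$. For $k\ge3$, the coefficient of $s^k$ is at least $\frac1{2(2k-1)}-\frac2{11(k-1)}>0$. ∎

**Lemma 14.** *In the notation of Proposition 11, $r(T-Q)\le o(1)\cdot(S+W-1-\log W)$.*

*Proof.* Let $S_1=a\sum_jm_j$. For every $u\in U$, we have $\log L(u)=uS_1/a-(\frac12+o(1))S$. Hence $Y=(1+o(1))S_1+o(1)S$. By the AM-GM inequality,
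$$e^{-T}\ge\prod_{u\in U}L(u)^{1/2},\qquad\text{so}\qquad T\le(1+o(1))S.$$

Next, $\eta R_\pm=\tanh g_\pm$, where
$$g_\pm=\frac12\log\frac{L(\pm a(1+\eta))}{L(\pm a(1-\eta))}=\frac12\sum_j\int_{1-\eta}^{1+\eta}\frac{\pm am_j}{1\pm sam_j}\,ds=\pm\eta S_1-(1+o(1))\eta S.$$
By the mean value theorem, $Q=(1+o(1))S\operatorname{sech}^2g$ for some $|g|\le\eta(|S_1|+2S)$. In particular $Q\ge0$.

Set $\tau=\eta^{-1/2}$, which tends to infinity, and recall that $W-1-\log W\ge0$. There are four cases.

1. If $S\le\tau$ and $|S_1|\le\tau$, then $g=o(1)$, so $T-Q\le o(1)S$.
2. If $S\le\tau<|S_1|$, then $|Y|\ge\tau/2$. So $r=o(1)$ and $rT\le o(1)S$.
3. If $S>\tau$ and $rT\le\sqrt\tau$, then $rT\le S/\sqrt\tau$.
4. If $S>\tau$ and $rT>\sqrt\tau$, then $T>\sqrt\tau$ and $r>1/T\ge e^{-T/2}$. Thus $W\ge e^{T/4}\to\infty$, and $rT\le4\log W\le o(1)(W-1-\log W)$. ∎
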